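\documentclass[11pt]{scrartcl}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Pareto Optimality Costs a Factor of Four in Envy for Contiguous Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we determine how much envy must be tolerated in the worst case if a contiguous allocation of indivisible items on a line is to be Pareto optimal among contiguous allocations. For nonnegative additive utilities, maximizing the Nash welfare ensures that no agent values another block at more than four times her own, up to one item. We prove that no Pareto optimal rule has a better guarantee. For every $\alpha<4$, there are instances with binary utilities and $O((4-\alpha)^{-2})$ agents in which no Pareto optimal allocation achieves the factor $\alpha$, even up to any prescribed number of items. With more agents, the bound persists when Pareto optimality is relaxed by any constant factor: every allocation that achieves the factor $\alpha$ can be changed so that nobody loses and some agent gains more than that constant factor. Both lower bounds extend to contiguous cake cutting. In contrast, weak Pareto optimality is always compatible with envy of at most two items.
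\end{abstract}

\section{Introduction}

We consider a basic question in fair division: How much fairness do we have to give up in order to avoid waste? The usual way to rule out waste is to ask for a \emph{Pareto optimal} allocation, in which no agent can be made happier without hurting another. If the agents have additive utilities and may receive arbitrary bundles of indivisible items, this requirement is free. Some Pareto optimal allocation keeps all envy within the value of a single item \cite{CaragiannisKuMo19}, and no better bound is possible even without Pareto optimality.

When the items are offices along a corridor or days in a calendar, however, each agent should receive a \emph{contiguous} block. Suksompong \cite{Suksompong19} showed that there is always a contiguous allocation with envy at most $2u_{\max}$, where $u_{\max}$ is the largest utility of an agent for an item. He asked whether this can be improved to $u_{\max}$, and whether similar guarantees can be combined with Pareto optimality. Igarashi \cite{Igarashi23} answered the first question affirmatively. For the second, Igarashi and Peters \cite{IgarashiPe19} showed that envy-freeness up to one item can be incompatible with Pareto optimality. (Here and throughout, a contiguous allocation is compared only with other contiguous allocations.) This leaves open which envy guarantee \emph{can} be combined with Pareto optimality.

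In this paper, we answer this question for an unrestricted number of agents. Scaling up a small example shows that no bound of the form $c\cdot u_{\max}$ is possible, so a multiplicative loss is unavoidable. We therefore look for the smallest $\alpha$ for which some Pareto optimal allocation always satisfies
\[
u_i(M_j)\leq \alpha\cdot u_i(M_i)+c\cdot u_{\max}\qquad\text{for all agents } i,j,
\]
where $M_i$ is the block of agent $i$ and $c$ may depend on the number of agents. Earlier ideas place the answer between $2$ and $4$. The lower bound comes from an example with three agents, and the upper bound from maximizing the Nash welfare, as Arunachaleswaran et al.\ \cite{ArunachaleswaranBaKu19} did for a divisible cake.

Our main result is that the answer is $4$. For every $\alpha<4$ and every $c$, we construct an instance with binary utilities and $O((4-\alpha)^{-2})$ agents in which every Pareto optimal allocation violates the inequality above. Hence neither a different welfare function nor any other way of selecting a Pareto optimal allocation has a better worst-case factor than the Nash welfare.

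The transition at $4$ is abrupt. One might expect a factor slightly below $4$ to be attainable with a slight loss of efficiency. We show instead that for every $\alpha<4$ and every $\beta\geq 1$, with sufficiently many agents it can happen that each allocation with factor $\alpha$ admits a Pareto improvement in which some agent gains a factor of more than $\beta$. Our instances rely on agents who do not gain from these improvements, and this is necessary: we show that envy at most $2u_{\max}$ can always be achieved by an allocation that cannot be improved for all agents at once. Table~\ref{table:summary} summarizes the bounds.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l||c|c|}
\hline
Efficiency requirement & Number of agents & Lower & Upper \\ \hline\hline
Weak Pareto optimality & any & \multicolumn{2}{c|}{$1$} \\ \hline
Pareto optimality & $2$ & \multicolumn{2}{c|}{$1$} \\ \hline
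Pareto optimality & $3$ & \multicolumn{2}{c|}{$2$} \\ \hline
Pareto optimality & $n$ & $4-O(1/\sqrt{n})$ & $4$ \\ \hline
$\beta$-Pareto optimality, any $\beta\geq 1$ & unrestricted & \multicolumn{2}{c|}{$4$} \\ \hline
\end{tabular}
\caption{The best factor $\alpha$ that can be guaranteed for contiguous allocations, up to an additive multiple of $u_{\max}$, when utilities are nonnegative and additive. The lower bounds in the last two rows are our main contribution.}
\label{table:summary}
\end{center}
\end{table}

\subsection{Related work}

Contiguous allocations of indivisible items were studied by Bouveret et al.\ \cite{BouveretCeEl17} and Suksompong \cite{Suksompong19}. Bil\`{o} et al.\ \cite{BiloCaFl22} established envy-freeness up to one item (EF1) for at most four agents and up to two items in general, and Igarashi \cite{Igarashi23} obtained EF1 for any number of agents. Closest to our work, Igarashi and Peters \cite{IgarashiPe19} gave binary instances on a line with no Pareto optimal EF1 allocation, and proved that deciding whether such an allocation exists is NP-hard. Our Example~\ref{ex:three} is a scaled-up example of this kind.

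For a divisible cake, a contiguous envy-free allocation always exists \cite{Stromquist80,Su99}. If every agent has positive utility for every piece of positive length, any such allocation is Pareto optimal \cite{BerliantThDu92,Gale93}. Segal-Halevi and Sziklai \cite[Example~5.1]{SegalHaleviSz18} showed with three agents that the two properties can be incompatible once zero utilities are allowed. From their example and those of Igarashi and Peters we take the device of an agent who wants only one stretch of the line and thereby separates the parts on its two sides. Arunachaleswaran et al.\ \cite{ArunachaleswaranBaKu19} showed that a contiguous cake allocation with maximum Nash welfare is envy-free up to a factor of $4$; our Theorem~\ref{thm:nash} is the discrete version of their argument. We are not aware of an earlier lower bound above $2$ that applies to all Pareto optimal allocations, either for items or for cake.

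The conflict between fairness and efficiency has also been measured by the price of fairness for contiguous allocations \cite{AumannDo15,Suksompong19}. That notion compares fair allocations with a welfare-maximizing allocation, in which some agents may be worse off. Our comparison is with allocations in which nobody is worse off.

\section{Preliminaries}

There are $n$ agents $N=\{1,\dots,n\}$ and $m$ items $M=\{1,\dots,m\}$, which are numbered from left to right. A \emph{block} is a possibly empty set of consecutive items. Agent $i$ has utility $u_i(g)\geq 0$ for item $g$ and utility $u_i(S)=\sum_{g\in S}u_i(g)$ for a set $S$. We write $u_{i,\max}=\max_{g\in M}u_i(g)$ and $u_{\max}=\max_{i\in N}u_{i,\max}$. The utilities are \emph{binary} if every $u_i(g)$ is $0$ or $1$, in which case agent $i$ \emph{approves} the items with $u_i(g)=1$.

A \emph{contiguous allocation} $\mathcal{M}=(M_1,\dots,M_n)$ partitions $M$ into blocks, with $M_i$ going to agent $i$. Any assignment of disjoint blocks to the agents, not all empty, can be \emph{completed} to a contiguous allocation by attaching each maximal run of leftover items to a neighboring nonempty block. Completion lowers nobody's utility.

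\begin{definition}
For $\alpha\geq 1$ and $\epsilon\geq 0$, an allocation $\mathcal{M}$ is \emph{$(\alpha,\epsilon)$-envy-free} if $u_i(M_j)\leq\alpha\cdot u_i(M_i)+\epsilon$ for all $i,j\in N$.
\end{definition}

The case $\alpha=1$ is the notion of $\epsilon$-envy-freeness used in \cite{Suksompong19}.

\begin{definition}
For $\beta\geq 1$, a contiguous allocation $\mathcal{M}$ is \emph{$\beta$-Pareto optimal} if there is no contiguous allocation $\mathcal{M}'$ such that $u_i(M'_i)\geq u_i(M_i)$ for all $i\in N$ and $u_j(M'_j)>\beta\cdot u_j(M_j)$ for some $j\in N$. It is \emph{Pareto optimal} if it is $1$-Pareto optimal. It is \emph{weakly Pareto optimal} if no contiguous allocation gives every agent a strictly higher utility.
\end{definition}

\begin{definition}
We denote by $\alpha^*(n)$ the infimum of all $\alpha\geq 1$ for which there is a constant $c$, possibly depending on $n$ and $\alpha$, such that every instance with $n$ agents has a Pareto optimal $(\alpha,c\cdot u_{\max})$-envy-free contiguous allocation.
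\end{definition}

\section{Upper Bounds}

We start with the guarantee that our main result will show to be optimal. The proof adapts the cake-cutting argument of Arunachaleswaran et al.\ \cite{ArunachaleswaranBaKu19}, treating zero utilities as in Caragiannis et al.\ \cite{CaragiannisKuMo19}.

\begin{theorem}
\label{thm:nash}
Every instance has a Pareto optimal contiguous allocation $\mathcal{M}$ such that $u_i(M_j)\leq 4u_i(M_i)+u_{i,\max}$ for all $i,j\in N$. In particular, $\alpha^*(n)\leq 4$ for all $n$.
\end{theorem}

\begin{proof}
Choose a contiguous allocation $\mathcal{M}$ that maximizes the number of agents with positive utility and, subject to this, the product of the positive utilities. A Pareto improvement would either increase this number, or preserve it and increase the product. So $\mathcal{M}$ is Pareto optimal.

Suppose that $u_i(M_j)>4u_i(M_i)+u_{i,\max}$. Let $g$ be the leftmost item of $M_j$ such that the part of $M_j$ up to and including $g$ is worth at least $u_j(M_j)/2$ to agent $j$. Let $L$ and $R$ be the parts of $M_j$ strictly to the left and right of $g$. Both $L\cup\{g\}$ and $\{g\}\cup R$ are worth at least $u_j(M_j)/2$ to agent $j$. Moreover, agent $i$ values one of $L$ and $R$ at no less than $(u_i(M_j)-u_{i,\max})/2>2u_i(M_i)$. Give this part to agent $i$ in place of $M_i$, leave the rest of $M_j$ with agent $j$, and complete the allocation.

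No positive utility has dropped to zero, so the set of agents with positive utility is unchanged by the choice of $\mathcal{M}$. This set contains $i$. Her utility has more than doubled, agent $j$ has kept at least half of hers, and nobody else has lost. The product has therefore increased, a contradiction.
\end{proof}

With few agents we can do better, because approximate proportionality is preserved by Pareto improvements.

\begin{proposition}
\label{prop:few}
For every $n\geq 2$, we have $\alpha^*(n)\leq n-1$.
\end{proposition}

\begin{proof}
By \cite[Theorem~1]{Suksompong19}, every instance has a contiguous allocation with $u_i(M_i)\geq\frac{1}{n}u_i(M)-\frac{n-1}{n}u_{i,\max}$ for all $i$. Apply Pareto improvements until none is left. The inequalities still hold, so for $j\neq i$ we have $u_i(M_j)\leq u_i(M)-u_i(M_i)\leq(n-1)u_i(M_i)+(n-1)u_{i,\max}$.
\end{proof}

Hence $\alpha^*(2)=1$. The next example, which follows Igarashi and Peters \cite{IgarashiPe19}, shows that $\alpha^*(3)=2$.

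\begin{example}
\label{ex:three}
The line consists of blocks $X,Y,Z$ in this order, with $h$, $h$, and $2h$ items respectively. Agents 1 and 2 approve $X\cup Z$, and agent 3 approves $Y$. Consider a Pareto optimal contiguous allocation. If agent 1 or 2 holds items from both $X$ and $Z$, then agent 3 has utility $0$ and values that agent's block at $h$. Otherwise, agents 1 and 2 cannot both have utility above $h$, so without loss of generality the three utilities are at most $h$, $2h$, and $h$. The allocation $(X,Z,Y)$ attains these bounds, so they hold with equality. Agent 1 then has utility $h$ and values the block of agent 2 at $2h$. For $1\leq\alpha<2$ and $h>c/(2-\alpha)$, the allocation fails to be $(\alpha,c)$-envy-free in both cases.
\end{example}

\section{Lower Bound}

We now show that the factor in Theorem~\ref{thm:nash} cannot be improved, even if we relax both the additive term and the efficiency requirement by arbitrary constants.

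\begin{theorem}
\label{thm:main}
For every $\alpha\in[1,4)$ and $\beta\geq 1$, there is an integer $n_0$ with the following property. For every $n\geq n_0$ and $c\geq 0$, there is an instance with $n$ agents and binary utilities in which no contiguous allocation is both $(\alpha,c\cdot u_{\max})$-envy-free and $\beta$-Pareto optimal. For $\beta=1$, we can take $n_0=O((4-\alpha)^{-2})$.
\end{theorem}

We first describe the idea for $\beta=1$. Fix $A$ with $\alpha<A<4$. There are two main agents, and for many values of $x$ the line contains a pair of ``rooms'' that give them utilities proportional to $x$ and $1/x$. The agent with the lower utility values the other room $A$ times as much as her own. To bring this ratio down to $\alpha$, either the other agent gives up part of her room, or the two agents share it. The product of their utilities is then multiplied by at most $\alpha/A$ or $A/4$, respectively. Both numbers are below $1$, so the rooms for some other value of $x$ yield a Pareto improvement.

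The difficulty is to keep the main agents from using rooms that belong to different values of $x$. For this we add guards, each of whom approves two short stretches inside such incompatible rooms. A guard is as well off as she can be in a fair allocation when she receives either stretch, so she never stands in the way of the Pareto improvement. If the main agents cover both stretches, however, she is left with nothing and the allocation is unfair. For $\beta>1$, we use many pairs of main agents and pass the losses of all pairs to a single agent.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Parameters}: Let
\[
A=2\sqrt{\alpha},\qquad \rho=\frac{\alpha}{A}=\frac{A}{4},\qquad s=\left\lfloor\frac{16}{4-\alpha}\right\rfloor+1,\qquad q=1+\frac{1}{s}.
\]
We have $\rho=\sqrt{1-(4-\alpha)/4}\leq e^{-(4-\alpha)/8}<e^{-2/s}\leq q^{-2}$. We can therefore fix $\eta>0$ such that
\begin{equation}
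\label{eq:eta}
\rho+2\eta\leq\rho(1+2\eta)^2\leq q^{-2},
\end{equation}
where the first inequality holds because $\rho\geq 1/2$. Note also that $q^{2s}\geq 4>A$. Let $K$ be the smallest positive integer with $q^K>\beta$, and set
\[
T=(K+1)(s+1),\qquad G=\lceil 2q^{2T}\rceil,\qquad H=\lfloor c\rfloor+1.
\]
Since $q$ is rational, we can choose $W$ so that the numbers $w_\ell=Wq^\ell$ for $\ell=-T,\dots,T$ are all integers and
\begin{equation}
\label{eq:W}
w_{-T}\geq\max\{2,(c+1)/\eta\}.
\end{equation}

\emph{Profiles}: Agents $1,\dots,2K$ are the \emph{main agents}. A \emph{profile} is a vector $z\in\{-T,\dots,T\}^{2K}$ whose coordinates sum to zero. For each profile $z$, sort the main agents in nondecreasing order of $z_i$. Call the first $K$ of them \emph{low} and the others \emph{high}, and fix a partition into $K$ pairs $(i,j)$ with $i$ low and $j$ high. If $i$ is low, then at least $K+1$ coordinates are at least $z_i$, so $(K+1)z_i-(K-1)T\leq 0$. This and the symmetric argument for high agents give
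\begin{equation}
\label{eq:margin}
z_i\leq T-2s-2\quad\text{and}\quad z_j\geq -T+2s+2\qquad\text{for every pair $(i,j)$ of $z$.}
\end{equation}

\emph{The instance}: For each profile $z$ and each of its pairs $(i,j)$, we create two blocks of items, which we call \emph{rooms of $z$}. Each main agent has a \emph{weight} for each room.
\begin{itemize}
\item The \emph{private room} has weight $w_{z_i}$ for agent $i$.
\item The \emph{contested room} has weight $Aw_{z_i}$ for agent $i$ and weight $w_{z_j}$ for agent $j$.
\end{itemize}
All other weights are zero. Since $Aw_{z_i}\leq w_{z_i+2s}$, it follows from \eqref{eq:margin} that no weight exceeds $w_T$.

Every room contains $D=Gw_T$ \emph{core items}, which form $G$ \emph{segments} of equal size. Between consecutive segments lies a \emph{gate}, whose items we specify below. A main agent with weight $V$ for a room approves its $r$th core item exactly when $\lfloor rV/D\rfloor>\lfloor(r-1)V/D\rfloor$. Main agents approve only core items. As $V\leq D$, the agent approves $\lfloor rV/D\rfloor$ of the first $r$ core items. She therefore values the whole room at $\lfloor V\rfloor$, and if a block contains a fraction $t$ of the core items of the room, her utility for these items lies in
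\begin{equation}
\label{eq:uniform}
[\,tV-1,\ tV+1\,].
\end{equation}

We place the rooms on the line in any order and add two kinds of \emph{auxiliary agents}.
\begin{itemize}
\item Between any two consecutive rooms we put a \emph{wall} of $H$ items. Each wall has its own \emph{keeper}, who approves exactly the items of this wall.
\item For every unordered pair of gates that lie in rooms of different profiles, there is a \emph{guard}. She has a \emph{home} of $H$ consecutive items in each of the two gates, and she approves exactly the items of her two homes. All homes are disjoint, and each gate consists of its homes in any order.
\end{itemize}
The utilities are binary, and $u_{\max}=1$. Let $n_0$ be the number of agents introduced so far. It depends only on $K$, $T$, and $G$, and hence not on $c$. If $n>n_0$, add agents who approve nothing; they play no role below.

If $\beta=1$, then $K=1$ and $T=2s+2$. In this case there are $2T+1$ profiles with two rooms each, and $G\leq\lceil 2e^8\rceil$. So there are $O(s)$ walls and gates, and $n_0=O(s^2)=O((4-\alpha)^{-2})$.

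\medskip
\emph{Step 1: For every profile $z$, some contiguous allocation gives each main agent $i$ utility at least $w_{z_i}$ and each auxiliary agent utility at least $H$.}

For each pair $(i,j)$ of $z$, give the whole private room to $i$ and the whole contested room to $j$. Give each wall to its keeper. The two homes of a guard lie in rooms of different profiles, so at least one of them is outside the rooms of $z$; give it to her. These blocks are disjoint, and completing them yields the desired allocation.

\medskip
For the rest of the proof, fix a contiguous $(\alpha,c)$-envy-free allocation $\mathcal{M}$. Since $H>c$, an agent with utility $0$ in $\mathcal{M}$ cannot value another agent's block at $H$ or more.

\medskip
\emph{Step 2: The block of each main agent meets at most one room, and each auxiliary agent has utility at most $H$.}

If the block of a main agent or a guard met two rooms, it would contain a wall. The keeper of this wall would have utility $0$ and value the block at $H$, which is impossible. In particular, the block of a guard meets at most one of her homes, so her utility is at most $H$. A keeper approves only $H$ items in total.

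\medskip
\emph{Step 3: There is a profile $z$ such that every main agent with utility above $w_{-T}$ obtains all of her utility from a single room of $z$.}

If the block of a main agent contains no whole gate, then by Step 2 it meets at most one segment. By \eqref{eq:uniform} and \eqref{eq:W}, her utility is then at most $w_T/G+1\leq w_{-T}/2+1\leq w_{-T}$. Hence every main agent with utility above $w_{-T}$ holds a whole gate of the only room that her block meets. Suppose that two such agents hold gates in rooms of different profiles. Then the guard of this pair of gates has utility $0$ and values each of the two blocks at $H$, which is impossible. So all of these rooms belong to the same profile. (If there is no such agent, any profile will do.)

\medskip
By Step 2, no main agent has utility above $w_T$. Define the \emph{level} $\ell_i$ of main agent $i$ to be the smallest $\ell\in\{-T,\dots,T\}$ such that $u_i(M_i)\leq w_\ell$. If $\ell_i>-T$, then $u_i(M_i)>w_{\ell_i-1}\geq w_{-T}$, so Step 3 applies to agent $i$.

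\medskip
\emph{Step 4: The levels sum to at most $-K$.}

Let $z$ be the profile from Step 3. Its coordinates sum to zero, so it suffices to show that each of its $K$ pairs $(i,j)$ satisfies
\begin{equation}
\label{eq:pair}
\ell_i+\ell_j\leq z_i+z_j-1.
\end{equation}
Let $Q$ be the contested room of this pair. Let $t_i$ and $t_j$ be the fractions of the core items of $Q$ that lie in $M_i$ and $M_j$, so that $t_i+t_j\leq 1$. Among the rooms of $z$, agent $j$ has positive weight only for $Q$, and agent $i$ only for $Q$ and her private room. By \eqref{eq:uniform} and \eqref{eq:W}, it follows that
\begin{equation}
\label{eq:high}
u_j(M_j)\leq t_jw_{z_j}+1\leq(t_j+\eta)w_{z_j}\qquad\text{whenever }\ell_j>-T.
\end{equation}
We distinguish three cases.

\begin{itemize}
\item Suppose that $\ell_j=-T$. Either $\ell_i=-T$ or, by Step 3, $u_i(M_i)\leq Aw_{z_i}\leq w_{z_i+2s}$. In both cases $\ell_i\leq z_i+2s$. By \eqref{eq:margin}, we get $\ell_i+\ell_j\leq z_i+2s-T\leq z_i+z_j-2$.

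\item Suppose that $\ell_j>-T$ and $\ell_i\leq z_i$. By \eqref{eq:uniform} and the envy condition for agent $i$,
\[
t_jAw_{z_i}-1\leq u_i(M_j)\leq\alpha\cdot u_i(M_i)+c\leq\alpha w_{z_i}+c.
\]
Dividing by $Aw_{z_i}$ and using \eqref{eq:W} gives $t_j\leq\rho+\eta$. Now \eqref{eq:high} and \eqref{eq:eta} yield $u_j(M_j)\leq(\rho+2\eta)w_{z_j}\leq w_{z_j-1}$. Hence $\ell_j\leq z_j-1$, and \eqref{eq:pair} follows.

\item Suppose that $\ell_j>-T$ and $\ell_i>z_i$. Agent $i$ has utility above $w_{z_i}$, which her private room cannot provide, so she obtains her utility from $Q$. Thus $u_i(M_i)\leq t_iAw_{z_i}+1\leq(t_i+\eta)Aw_{z_i}$. Since $t_i+t_j\leq 1$, we have $(t_i+\eta)(t_j+\eta)\leq(1+2\eta)^2/4$. Together with \eqref{eq:high} and \eqref{eq:eta}, this gives
\[
W^2q^{\ell_i+\ell_j-2}<u_i(M_i)\cdot u_j(M_j)\leq\frac{A}{4}(1+2\eta)^2w_{z_i}w_{z_j}\leq W^2q^{z_i+z_j-2}.
\]
The exponents are integers, so \eqref{eq:pair} holds.
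\end{itemize}

\emph{Step 5: The allocation $\mathcal{M}$ is not $\beta$-Pareto optimal.}

By Step 4, some main agent $a$ has $\ell_a<0$. Add $K$ to coordinate $a$ of the vector of levels. Since $K\leq T$, the resulting vector lies in $\{-T,\dots,T\}^{2K}$, and its sum is at most zero. While the sum is negative, add $1$ to a negative coordinate. We arrive at a profile $z'$ with $z'_i\geq\ell_i$ for all $i$ and $z'_a\geq\ell_a+K$.

Consider the allocation that Step 1 provides for $z'$. Each auxiliary agent receives at least $H$, so by Step 2 she is no worse off than in $\mathcal{M}$. Each main agent $i$ receives at least $w_{\ell_i}\geq u_i(M_i)$. Finally, agent $a$ receives at least $q^Kw_{\ell_a}>\beta w_{\ell_a}\geq\beta\cdot u_a(M_a)$. This completes the proof.
\end{proof}

Combining Theorem~\ref{thm:nash} with the case $\beta=1$ of Theorem~\ref{thm:main}, we obtain the following.

\begin{corollary}
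\label{cor:rate}
We have $4-O(1/\sqrt{n})\leq\alpha^*(n)\leq 4$. The lower bound holds even for binary utilities.
\end{corollary}

The proof never uses the assumption that $\mathcal{M}$ allocates every item, so discarding items does not circumvent the lower bound. Neither does dividing them, as we show next. In cake cutting, a contiguous allocation assigns an interval to each agent, and a utility function is \emph{piecewise uniform} if it has a piecewise constant density with only one nonzero value.

\begin{corollary}
\label{cor:cake}
For every $\alpha\in[1,4)$ and $\beta\geq 1$, there is a cake-cutting instance with piecewise uniform utilities in which no contiguous allocation is both $(\alpha,0)$-envy-free and $\beta$-Pareto optimal. For $\beta=1$, it suffices to have $O((4-\alpha)^{-2})$ agents.
\end{corollary}

\begin{proof}
Take the instance above with $c=0$ and $n=n_0$, and replace every item by a homogeneous interval of length $1$. For a main agent with weight $V$ for a room, let $F(x)$ be her utility for the first $x$ units of its core. We have $xV/D-1\leq F(x)\leq xV/D$ at the integers, and hence everywhere, since $F$ is linear between consecutive integers. So \eqref{eq:uniform} holds for arbitrary intervals. Steps 1--5 now apply without change, where an interval meets a room, segment, or home if their intersection has positive length.
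\end{proof}

Thus the factor $4$ of Arunachaleswaran et al.\ \cite{ArunachaleswaranBaKu19} is also the best possible over all Pareto optimal rules for contiguous cake cutting. Zero utilities are essential for Corollary~\ref{cor:cake}, since with positive densities the factor is $1$ \cite{BerliantThDu92,Gale93}.

\section{Weak Pareto Optimality}

In Theorem~\ref{thm:main}, one agent gains a large factor while others may gain nothing. We show here that no instance can force an improvement for everybody: the envy bound $2u_{\max}$ of \cite{Suksompong19} can be kept together with weak Pareto optimality.

We use the following form of the theorem of Stromquist \cite{Stromquist80} and Su \cite{Su99}. Let $v_1,\dots,v_n$ be functions on the closed subintervals of $[0,m]$ that are continuous in the endpoints, monotone under inclusion, and zero on single points. Then $[0,m]$ can be cut into $n$ possibly degenerate intervals $I_1,\dots,I_n$ with $v_i(I_i)\geq v_i(I_j)$ for all $i,j$. We apply this to modified utilities, in the spirit of Bil\`{o} et al.\ \cite{BiloCaFl22}, and then compare cut points as in \cite{BerliantThDu92,Gale93}.

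\begin{theorem}
\label{thm:weak}
Every instance has a weakly Pareto optimal contiguous allocation $\mathcal{M}$ such that $u_i(M_j)\leq u_i(M_i)+2u_{i,\max}$ for all $i,j\in N$.
\end{theorem}

\begin{proof}
Identify item $g$ with $[g-1,g]$. Writing $|\cdot|$ for length, define
\[
v_i(I)=\sum_{g\in M}u_i(g)\cdot\max\bigl\{0,\ 2\,|I\cap[g-1,g]|-1\bigr\},
\]
and take intervals $I_1,\dots,I_n$ as above. Give each item to the agent whose interval contains its midpoint, choosing the leftmost such interval if there are several. This defines a contiguous allocation $\mathcal{M}$.

Every item that contributes to $v_i(I_i)$ has its midpoint in the interior of $I_i$, and therefore belongs to $M_i$. Let $F_j$ be the set of items that lie entirely in $I_j$. For all $i,j\in N$, we have
\begin{equation}
\label{eq:weak}
u_i(M_i)\geq v_i(I_i)\geq v_i(I_j)\geq u_i(F_j).
\end{equation}
At most two items of $M_j$ lie outside $F_j$, so the envy bound follows.

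Now let $\mathcal{M}'$ be any contiguous allocation. Let $0=b_0\leq\dots\leq b_n=m$ be its cut points, and let $0=a_0\leq\dots\leq a_n=m$ be the cut points of the intervals $I_1,\dots,I_n$. For the smallest $r\geq 1$ with $b_r\leq a_r$, we have $[b_{r-1},b_r]\subseteq[a_{r-1},a_r]$. So some block $M'_i$ is contained in some $F_j$, and \eqref{eq:weak} gives $u_i(M'_i)\leq u_i(M_i)$. Hence $\mathcal{M}$ is weakly Pareto optimal.
\end{proof}

\section{Conclusion and Future Work}

In this paper, we show that for contiguous allocations with nonnegative additive utilities and an unrestricted number of agents, the best envy factor compatible with Pareto optimality is exactly $4$. The answer stays the same if the utilities are binary, if the items are divisible, or if Pareto optimality is relaxed by any constant factor. It drops to $1$ for weak Pareto optimality.

We close with some questions that our results leave open.

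\begin{itemize}
\item What is $\alpha^*(n)$ for a given $n\geq 4$? Is it always strictly below $4$, and is the rate in Corollary~\ref{cor:rate} tight?
\item What is the best factor for indivisible items if every agent has positive utility for every item? Our construction needs zero utilities, and the known argument for cake does not directly carry over to items.
\item How large can the envy in a Pareto optimal allocation be forced to be, as a fraction of the agent's utility for all items, when $u_{\max}$ is negligible? Example~\ref{ex:three} gives a lower bound of $1/3$, while Theorem~\ref{thm:nash} implies an upper bound of $3/5$.
\item Can a Pareto optimal $(4,u_{\max})$-envy-free contiguous allocation be computed in polynomial time?
\end{itemize}

\end{document}
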